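\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[top=2.5cm,bottom=3cm]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{code}{Algorithm}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\B{\mathcal{B}}
\def\CC{\mathcal{C}}
\def\rcol{r_{\mathrm{col}}}
\def\rval{r_{\mathrm{val}}}
\def\rcone{r_{\mathrm{cone}}}
\DeclareMathOperator{\gm}{gm}
\newcommand\ex[1]{\langle #1\rangle}
\newcommand\co[1]{\mathopen{\rangle}#1\mathclose{\langle}}
\renewcommand{\labelenumi}{\roman{enumi})}

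\title{\bf Limits of strict localization of eigenvectors and eigenvalues of complex interval matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that two groups of eigenvalues never collide in an $N\times N$ interval matrix whose entries are complex discs. Then their eigenvectors fill disjoint sets. We prove that so do the eigenvalues, once all radii are multiplied by $\sin(\pi/2n)$, where $n$ is the number of uncertain rows. This constant is optimal for every $n$. If one group is a single simple eigenvalue, then after the radii are divided by $O(N^2\log^3N)$ the whole interval matrix satisfies one cone condition, and the exponent $2$ cannot be lowered. Both results rest on a connectedness theorem for zeros of multi-affine polynomials.

\bigskip
\noindent{\bf Key words and phrases:} interval matrix, cone condition, Wilkinson's problem, structured pseudospectrum, multi-affine polynomial.\\[0.2em]
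{\bf Mathematics Subject Classification:} 65F15, 65G20, 15A18.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

In a computer-assisted proof a matrix is rarely known exactly. One usually has a centre $A\in M_N(\C)$ and a nonnegative matrix $\Delta$, and needs bounds that hold for every member of the interval matrix
\begin{equation}\label{im}
\{A+E\;:\;E\in M_N(\C),\ |E|\le r\Delta\}.
\end{equation}
Moduli and inequalities of matrices and vectors are always taken entrywise. Such bounds come from Gerschgorin's theorem \cite{Varga}, from fixed point arguments \cite{Yam,Rump01}, and from the cone condition of Struski and Tabor \cite{ST}. The last method originates in hyperbolic dynamics \cite{New} and was developed further in \cite{STZ}.

These methods give sufficient conditions. When one of them fails, we do not learn whether the method or the matrix is to blame. The matrix is certainly to blame if the eigenvalues that we want to separate collide somewhere in \eqref{im}. Let $\rcol$ be the radius at which this starts to happen. To find it is the componentwise form of Wilkinson's problem \cite{Wilk,Dem}. Enclosures of eigenvalues meet a second obstacle, since the same number may belong to the first group for one matrix and to the second group for another. Let $\rval\le\rcol$ be the radius at which this starts to happen. Beyond $\rval$ no method can enclose the two groups in disjoint regions.

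For unstructured perturbations in the spectral norm the two radii are equal, by a theorem of Alam and Bora \cite{AB}; see \cite{ABBO} for the history. Coalescence of structured pseudospectra is also used to estimate the distance to a multiple eigenvalue \cite{Gracia,NR}, and local optimization gives upper bounds for that distance \cite{BGMN}. For interval matrices and for sparsity patterns, however, we have found no bound for $\rcol$ in terms of $\rval$ in the literature. The model for such a result is Rump's theorem on linear systems: a matrix that is ill-conditioned under every scaling is componentwise near a singular one, with a loss of order $N$ \cite{Rump99}.

We show that a nearby collision is the only obstacle to strict localization in \eqref{im}, and we determine how near it has to be. Let $n\ge1$ be the number of nonzero rows of $\Delta$.
\begin{enumerate}
\item The sets of eigenvectors of the two groups stay disjoint exactly up to $\rcol$. This part is easy.
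\item For arbitrary groups of eigenvalues, Jordan blocks included,
\[
\rval\le\rcol\le\frac{\rval}{\sin(\pi/2n)},
\]
and the constant is optimal for every $n$.
\item For a simple eigenvalue $\lambda_0$ of $A$, let $\rcone$ be the radius up to which all the matrices $A+E-\lambda_0I$ satisfy a common cone condition. With an absolute constant $C$,
\[
\rcone\le\rcol\le CNn\log^3(2n)\,\rcone .
\]
There are examples in which $\rcol/\rcone$ is at least of order $N^2/\log N$.
\end{enumerate}
The third statement is a converse to the main result of \cite{ST}.

The paper is arranged as follows. The next subsection gives the cones that achieve iii). Section 2 defines the radii and proves i). Section 3 contains our main tool, which joins any two zeros of a multi-affine polynomial by a controlled path of zeros. Section 4 collects two lemmas on cycles. In Section 5 we prove ii) and iii), and extend ii), with another constant, to sets of perturbations that contain enough matrices of rank one. The last section treats sparsity patterns, Toeplitz perturbations, a convex test for clusters, and zeros of polynomials.

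\subsection{Basic Algorithm}

We write $\sigma(\cdot)$ for the spectrum and $\rho(\cdot)$ for the spectral radius. Let $\lambda_0$ be a simple eigenvalue of $A$ and let $P$ be its spectral projection. Let $S$ be equal to the inverse of $A-\lambda_0I$ on $\ker P$ and to zero on the range of $P$.\footnote{We state the algorithm in exact arithmetic and do not discuss its implementation.}

\begin{code}\label{code}\leavevmode
\begin{enumerate}
\item[1)] Choose $\eta>0$ smaller than the distance from $\lambda_0$ to the rest of $\sigma(A)$.
\item[2)] Form $K=\eta^{-1}\big(|P|+\sum_{k\ge1}\eta^k|S^k|\big)$.
\item[3)] Check that $3r\rho(\Delta K)<1$, and put $w^T=(1,\dots,1)(I-3rK\Delta)^{-1}$.
\item[4)] Define the seminorms
\begin{equation}\label{semi}
\co{x}=\eta^{-1}w^T|Px|,\qquad \ex{x}=\sum_{k\ge1}\eta^{k-1}w^T|S^kx|.
\end{equation}
\end{enumerate}
If the check succeeds, every matrix in \eqref{im} has exactly one eigenvalue within $\eta/2$ of $\lambda_0$. This eigenvalue is simple, its eigenvector satisfies $\ex{x}\le\co{x}$, and the other eigenvalues are at distance at least $2\eta/3$ from $\lambda_0$.
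\end{code}

Proposition \ref{correct} shows that the algorithm is correct. Theorem \ref{Tcone} shows that it succeeds, for a suitable $\eta$, whenever $r<\rcol/(CNn\log^3(2n))$.

\begin{remark}
The collision has to be sought among complex matrices, even if $A$ is real. With real perturbations only, $\rcol/\rval$ can be infinite (Example \ref{real}).
\end{remark}

\section{Collisions and Cones}

In this section we define the three radii and establish their simple properties. We fix $A\in M_N(\C)$ and a partition of $\sigma(A)$ into two nonempty sets $\sigma_1,\sigma_2$. By $\B$ we denote a compact convex set of matrices containing $0$. The interval matrix \eqref{im} corresponds to
\[
\B_\Delta:=\{E\in M_N(\C):|E|\le\Delta\}.
\]

\begin{definition}
A {\em branch} for $E$ is a continuous function $\lambda(t)\in\sigma(A+tE)$, $t\in[0,1]$. A pair $(E,\lambda)$ is {\em of type $j$} if some branch for $E$ starts in $\sigma_j$ and ends at $\lambda$. We call $\B$ {\em collision-free} if no pair with $E\in\B$ is of both types. We put
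\begin{align*}
\Lambda_j(\B)&:=\{\lambda:(E,\lambda)\text{ is of type $j$ for some }E\in\B\},\\
X_j(\B)&:=\{x\ne0:(A+E)x=\lambda x\text{ for a pair $(E,\lambda)$ of type $j$ with }E\in\B\},
\end{align*}
and, with $\inf\emptyset=\infty$,
\begin{align*}
\rcol&:=\inf\{r:r\B\text{ is not collision-free}\},\\
\rval&:=\inf\{r:\Lambda_1(r\B)\cap\Lambda_2(r\B)\ne\emptyset\}.
\end{align*}
\end{definition}

The eigenvalues of $A+tE$, counted with multiplicity, can be listed as $N$ branches \cite[Chapter II, \S5]{Kato}. Hence every pair with $\lambda\in\sigma(A+E)$ has at least one type. Clearly $\rval\le\rcol$.

\begin{lemma}\label{type}
If $\B$ is collision-free, then the type is locally constant on the set $\{(E,\lambda):E\in\B,\ \lambda\in\sigma(A+E)\}$. In particular it is constant along paths in this set, and the sets $\Lambda_j(\B)$ are compact.
\end{lemma}
\begin{proof}
Fix $E\in\B$ and list the eigenvalues of $A+tE$ as $N$ branches. Let $\sigma_j(t)$ be the set of values at $t$ of the branches that start in $\sigma_j$. Since $tE\in\B$, the sets $\sigma_1(t)$ and $\sigma_2(t)$ are disjoint. By compactness their distance is at least some $3\delta>0$ for all $t$. If $E'$ is close to $E$, then $\sigma(A+tE')$ lies within $\delta$ of $\sigma_1(t)\cup\sigma_2(t)$ for all $t$. A branch for $E'$ that starts in $\sigma_j$ therefore stays within $\delta$ of $\sigma_j(t)$. So $(E',\lambda')$ has the type of $(E,\lambda)$ when $|\lambda'-\lambda|<\delta$.
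\end{proof}

Thus $\rval$ is the radius at which a connected component of the structured pseudospectrum $\bigcup_{E\in r\B}\sigma(A+E)$ starts to meet both $\sigma_1$ and $\sigma_2$. Two branches that start apart produce a multiple eigenvalue when they first meet. So if all eigenvalues of $A$ are simple, the minimum of $\rcol$ over the partitions is the structured distance from $A$ to the matrices with a multiple eigenvalue.

\begin{proposition}\label{vec}
The set $\B$ is collision-free if and only if $X_1(\B)\cap X_2(\B)=\emptyset$.
\end{proposition}
\begin{proof}
An eigenvector of a pair of both types lies in both sets. Conversely, let $\B$ be collision-free and let $x$ be an eigenvector for $(E,\lambda)$ and for $(E',\lambda')$, where $E,E'\in\B$. Then $x$ is an eigenvector for every convex combination of these pairs. By Lemma \ref{type} they have the same type.
\end{proof}

Next we recall the cone condition, in the case that we need.

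\begin{definition}[\cite{ST}]
Let $\C^N=V_1\oplus V_2$ with $\dim V_1=1$, and let each summand carry a norm. For $x=x_1+x_2$ put $\co{x}=\|x_1\|$, $\ex{x}=\|x_2\|$ and $\|x\|=\max(\co{x},\ex{x})$. This structure is a {\em cone-space}. The {\em rates} of a matrix $B$ are
\begin{align*}
\co{B}&:=\inf\{c\ge0:\|Bx\|\le c\|x\|\text{ whenever }\co{Bx}\ge\ex{Bx}\},\\
\ex{B}&:=\sup\{c\ge0:\|Bx\|\ge c\|x\|\text{ whenever }\co{x}\le\ex{x}\},
\end{align*}
and $B$ is {\em dominating} if $\co{B}<\ex{B}$.
\end{definition}

We use two facts from \cite{ST}; see also \cite[Theorem 3.3 and Proposition 2.9]{STZ}.
\begin{enumerate}
\item[(D1)] A dominating $B$ has exactly one eigenvalue, counted with multiplicity, of modulus at most $\co{B}$. Its eigenvector satisfies $\ex{x}\le\co{x}$. The other eigenvalues have modulus at least $\ex{B}$.
\item[(D2)] If $B$ and $B'$ are dominating, then so is $BB'$, and $\ex{BB'}\ge\ex{B}\ex{B'}$.
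\end{enumerate}

\begin{definition}
Let $\sigma_1=\{\lambda_0\}$, where $\lambda_0$ is simple. By $\rcone$ we denote the supremum of those $r$ for which all the matrices $A+E-\lambda_0I$, $E\in r\B$, are dominating in one cone-space.
\end{definition}

For such $r$, by (D1), each of these matrices has a simple eigenvalue of strictly smallest modulus. It depends continuously on $E$, and no other branch can reach it. Hence $\rcone\le\rcol$.

\begin{proposition}\label{correct}
Assume that the check in Algorithm \ref{code} succeeds, and let $B=A+E-\lambda_0I$ with $|E|\le r\Delta$. In the cone-space \eqref{semi} we have $\co{B}\le\eta/2$ and $\ex{B}\ge2\eta/3$.
\end{proposition}
\begin{proof}
We may take $\lambda_0=0$. The Neumann series shows that $w>0$ and $3rw^TK\Delta\le w^T$. Hence \eqref{semi} defines a cone-space with $V_1=P\C^N$ and $V_2=\ker P$. Fix $x$ and put $\nu=w^T|x-Px|$. Since $PA=0$ and $SA=I-P$,
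\[
\co{Ax}=0,\qquad\ex{Ax}=\nu+\eta\ex{x}.
\]
Moreover $\co{Ex}+\ex{Ex}\le w^TK|Ex|\le\frac13w^T|x|\le\frac13(\eta\co{x}+\nu)$. Therefore
\[
\ex{Bx}-\co{Bx}\ge\eta\ex{x}+\tfrac23\nu-\tfrac13\eta\co{x},\qquad
\co{Bx}\le\tfrac13(\eta\co{x}+\nu).
\]
If $\co{x}\le\ex{x}$, the first inequality gives $\|Bx\|\ge\frac23\eta\|x\|$. If $\co{Bx}\ge\ex{Bx}$, it gives $\nu\le\frac12\eta\co{x}$, and then the second gives $\|Bx\|\le\frac12\eta\|x\|$.
\end{proof}

\section{Zeros of Multi-Affine Polynomials}

In this section we construct the paths to which Lemma \ref{type} will be applied. A polynomial is {\em multi-affine} if it has degree at most one in each variable. Write $\mathbf 0=(0,\dots,0)$ and $\mathbf 1=(1,\dots,1)$. For a path $z$ in $\C^m$ we put
\[
\omega_i(z):=\max_t\big(|z_i(t)|+|1-z_i(t)|\big).
\]
The following result is close in spirit to the Grace--Heawood theorem in one variable \cite{RS}. Its proof uses the classical way of finding rational curves on a hypersurface of low degree, by counting equations.

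\begin{theorem}\label{arcs}
Let $f$ be a multi-affine polynomial on $\C^m$ with $f(\mathbf 0)=f(\mathbf 1)=0$. Then there are $\varphi_1,\dots,\varphi_m\in\R/2\pi\mathbb Z$ with the following property. For every $\varphi$ different from all $\varphi_i$ there is a path $z$ from $\mathbf 0$ to $\mathbf 1$ in $\{f=0\}$ such that
\[
\omega_i(z)\le\frac1{|\sin\frac12(\varphi-\varphi_i)|}\qquad\text{for }i=1,\dots,m.
\]
\end{theorem}
\begin{proof}
We use induction on $m$. Let $\mathbf 1_J$ be the indicator vector of $J\subset\{1,\dots,m\}$. As $f$ is multi-affine,
\[
f(z)=\sum_Jf(\mathbf 1_J)\prod_{i\in J}z_i\prod_{i\notin J}(1-z_i).
\]
For $a\in\C^m$ consider the curve $z_i(u)=a_iu/(1+a_iu)$. By the assumption on $f$,
\[
f(z(u))\prod_{i=1}^m(1+a_iu)=\sum_{k=1}^{m-1}q_k(a)u^k,\qquad
q_k(a):=\sum_{|J|=k}f(\mathbf 1_J)\prod_{i\in J}a_i.
\]
The $q_k$ are $m-1$ forms of positive degree in $m$ complex variables, so they have a common zero $a\ne0$. (For $m=1$ take $a=1$.) For this $a$ the curve lies in $\{f=0\}$.

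Let $J=\{i:a_i\ne0\}$ and put $\varphi_i=\arg(-1/a_i)$ for $i\in J$. Let $u$ run from $0$ to $\infty$ along the ray of argument $\varphi$. For $i\in J$ we have $a_iu=-\tau e^{\mathrm i\psi}$, with $\tau\ge0$ and $\psi=\varphi-\varphi_i$, and
\[
|1-\tau e^{\mathrm i\psi}|^2=(1-\tau)^2+4\tau\sin^2\tfrac\psi2\ge(1+\tau)^2\sin^2\tfrac\psi2.
\]
Hence $|z_i|+|1-z_i|=(1+\tau)/|1-\tau e^{\mathrm i\psi}|\le1/|\sin\frac\psi2|$. We obtain a path of zeros from $\mathbf 0$ to $\mathbf 1_J$.

If $\mathbf 1_J\ne\mathbf 1$, fix $z_i=1$ for $i\in J$ and apply the inductive hypothesis to the remaining variables. This gives the remaining angles and the rest of the path. A coordinate that rests at $0$ or $1$ satisfies the bound trivially.
\end{proof}

\begin{corollary}\label{choice}
Let $f$ be as in Theorem \ref{arcs}, and let $p_1,\dots,p_m$ be positive numbers with sum $1$. Each of the following conditions is met by some path $z$ from $\mathbf 0$ to $\mathbf 1$ in $\{f=0\}$:
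\begin{enumerate}
\item $\omega_i(z)\le1/\sin(\pi p_i/2)$ for all $i$;
\item $\sum_ip_i\,\omega_i(z)\le2\log(2m)$;
\item $\sum_ip_i^2\,\omega_i(z)^2\le4$.
\end{enumerate}
\end{corollary}
\begin{proof}
The open arcs of radii $\pi p_i$ around the $\varphi_i$ have total length $2\pi$, so they do not cover the circle. A point $\varphi$ outside them gives i).

The set of $\varphi$ at distance at least $\pi p_i/2$ from $\varphi_i$ for every $i$ has length at least $\pi$. We have $1/\sin(t/2)\le\pi/t$ on $(0,\pi]$. So the means over this set of the bounds given by Theorem \ref{arcs} for the two sums are at most
\[
\frac2\pi\sum_ip_i\int_{\pi p_i/2}^\pi\frac\pi t\,dt=2\sum_ip_i\log\frac2{p_i}\le2\log(2m),
\qquad
\frac2\pi\sum_ip_i^2\int_{\pi p_i/2}^\infty\frac{\pi^2}{t^2}\,dt=4.
\]
This gives ii) and iii).
\end{proof}

\section{Cycles of a Matrix}

In this section we prove two lemmas that are needed only for the cone condition. A {\em cycle of length $\ell$} is a sequence of distinct indices $i_1,\dots,i_\ell$. Its {\em product} in a matrix $M$ is $M_{i_1i_2}M_{i_2i_3}\cdots M_{i_\ell i_1}$.

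For a function $g$ on a circle $|\zeta|=t$ let $\gm(g)$ be the geometric mean of $|g|$. It is multiplicative, and it is superadditive on nonnegative functions. By Jensen's formula $\gm(\zeta-a)=\max(t,|a|)$, and $\gm(g)\ge|g(0)|$ if $g$ is holomorphic on the closed disc.

The first lemma is a form of Rump's cycle bounds \cite{Rump99,Rump03}. We include a proof for completeness.

\begin{lemma}\label{rump}
Let $M\in M_\ell(\C)$, and assume that $\det(I-ZM)\ne0$ for every diagonal $Z$ with $|Z|\le I$. Then $|M_{12}M_{23}\cdots M_{\ell1}|\le2^{\ell-1}$.
\end{lemma}
\begin{proof}
The assumption gives $|M_{\ell\ell}|<1$, which settles the case $\ell=1$. Let $\ell\ge2$. For $|\zeta|=1$ the matrix
\[
M'_{jk}(\zeta)=M_{jk}+\frac{\zeta M_{j\ell}M_{\ell k}}{1-\zeta M_{\ell\ell}},\qquad j,k<\ell,
\]
satisfies the assumption, by the Schur complement formula. By induction the product of the cycle $1,\dots,\ell-1$ in $M'(\zeta)$ has modulus at most $2^{\ell-2}$. Take geometric means in $\zeta$. We have $\gm(M'_{k,k+1})\ge|M_{k,k+1}|$. With $\alpha=M_{\ell-1,1}$ and $\gamma=M_{\ell-1,\ell}M_{\ell1}$ we also have
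\[
\gm(M'_{\ell-1,1})=\max(|\alpha|,|\gamma-\alpha M_{\ell\ell}|)\ge|\gamma|/2.\qedhere
\]
\end{proof}

The second lemma is a weighted relative of the bounds on short cycles in digraphs of large outdegree \cite{CS}. Put $h_n=1+\frac12+\dots+\frac1n$ and $h_0=0$.

\begin{lemma}\label{girth}
Let $Q\ge0$ be a square matrix with at most $n$ nonzero rows, and let $a>0$. If for each $\ell$ every cycle of length $\ell$ has product at most $(a\ell)^\ell$, then $\rho(Q)\le anh_n^2$.
\end{lemma}
\begin{proof}
Let $\rho(Q)>0$. Restrict $Q$ to the support of a nonnegative Perron vector and apply the corresponding diagonal similarity. This preserves cycle products, leaves at most $n$ indices, and makes every row sum equal to $\rho(Q)$. Give the edge $i\to j$ the cost $1/Q_{ij}\in(0,\infty]$. By the inequality between the arithmetic and geometric means, every cycle costs at least $L:=1/a$.

It suffices to show that each nonempty set $U$ of indices contains an $i$ with
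\begin{equation}\label{rowsum}
\sum_{j\in U}Q_{ij}\le a|U|h_n^2.
\end{equation}
We use induction on $u=|U|$. Fix $v\in U$. For $j\in U$ let $t_j$ be the minimum of $L$ and of the costs of all nonempty walks from $v$ to $j$. Then
\begin{equation}\label{tri}
t_v=L,\qquad t_j\le1/Q_{vj},\qquad t_j\le t_i+1/Q_{ij}.
\end{equation}
Number $U$ so that $L=t_1\ge\dots\ge t_u$, and put $t_{u+1}=0$. Choose $m\in\{0,\dots,u\}$ that minimizes $t_{m+1}+Lh_m/h_n$. The value at $u$ does not exceed the value at $0$, so we can take $m\ge1$. For $1\le k\le m$, minimality gives
\[
t_k-t_{m+1}\ge\frac{L(h_m-h_{k-1})}{h_n}\ge\frac{L(m-k+1)}{mh_n}.
\]
If $m<u$, let $i$ be given by the inductive hypothesis for $\{m+1,\dots,u\}$. If $m=u$, let $i=v$. In both cases \eqref{tri} gives $Q_{ik}\le1/(t_k-t_{m+1})$ for $k\le m$. Hence $\sum_{k\le m}Q_{ik}\le amh_n^2$, and \eqref{rowsum} follows.
\end{proof}

\section{The Main Results}

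In this section we compare $\rval$ and $\rcone$ with $\rcol$. Fix $\Delta\ge0$ with $n\ge1$ nonzero rows, and call a matrix {\em admissible} if it vanishes wherever $\Delta$ does. Let $\|E\|_i$ be a norm of the $i$-th row of an admissible matrix $E$. Unless stated otherwise, it is the least $r\ge0$ with $|E_{ij}|\le r\Delta_{ij}$ for all $j$.

\begin{lemma}\label{paths}
Let the row norms be arbitrary. Let $E,E'$ be admissible and let $\zeta$ be a common eigenvalue of $A+E$ and $A+E'$. Put $\mu_i=\max(\|E\|_i,\|E'\|_i)$ and $\mu=\sum_i\mu_i$. For each of the following conditions there is a path from $E$ to $E'$ of admissible matrices $F$ that satisfy it and have $\zeta\in\sigma(A+F)$:
\begin{enumerate}
\item $\|F\|_i\le\mu_i/\sin(\pi/2n)$ for all $i$;
\item $\|F\|_i\le\mu$ for all $i$;
\item $\sum_i\|F\|_i\le2\mu\log(2n)$;
\item $\sum_i\|F\|_i^2\le4\mu^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
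We may assume that $\mu>0$. Take a variable $z_i$ for each of the $m\le n$ rows with $\mu_i>0$. Let the $i$-th row of $F(z)$ be $1-z_i$ times that of $E$ plus $z_i$ times that of $E'$, and let the other rows be zero. The determinant is affine in each row, so $f(z)=\det(A+F(z)-\zeta I)$ is multi-affine. It vanishes at $\mathbf 0$ and $\mathbf 1$. Along a path $z$ we have $\|F\|_i\le\mu_i\omega_i(z)$.

Now apply Corollary \ref{choice}. For i) take $p_i=1/m$. For the other parts take $p_i=\mu_i/\mu$, and in ii) use $\sin(\pi p_i/2)\ge p_i$.
\end{proof}

\begin{theorem}\label{Tval}
If $R\B_\Delta$ is collision-free and $r=R\sin(\pi/2n)$, then $\Lambda_1(r\B_\Delta)$ and $\Lambda_2(r\B_\Delta)$ are disjoint. Consequently, for $\B=\B_\Delta$,
\[
\rval\le\rcol\le\frac{\rval}{\sin(\pi/2n)}.
\]
For every $n$ the constant is optimal, already among matrices of size $n+2$.
\end{theorem}
\begin{proof}
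Let $E,E'\in r\B_\Delta$ and let $\zeta$ be a common eigenvalue of $A+E$ and $A+E'$. The path from Lemma \ref{paths} i) stays in $R\B_\Delta$. By Lemma \ref{type}, the pairs $(E,\zeta)$ and $(E',\zeta)$ have the same type. This proves the first assertion and the inequalities.

For $n=1$ the constant is $1$. Let $n\ge2$, let $L$ be large, and consider the matrix of size $n+2$ whose nonzero entries are
\[
B_{jj}=-La_j,\quad B_{j,j+1}=Lb_j\quad(j\le n),\qquad B_{n+1,n+2}=B_{n+2,1}=1.
\]
Let $A$ correspond to $a_j=b_j=1$. Let $\Delta$ be equal to $L$ in the $2n$ positions of the $a_j,b_j$ and to zero elsewhere. The eigenvalues of $B$ solve
\[
\zeta^2\prod_{j}(a_j+\zeta/L)=\prod_jb_j.
\]
Put $\alpha=\pi/2n$ and fix $\sin\alpha<r<R<1$. Let $g=\prod_j\sqrt{b_j}/\sqrt{a_j}$, with principal square roots. As $L\to\infty$, two eigenvalues $\lambda_\pm$ tend to $\pm g$ and the others tend to infinity, uniformly for $|a_j-1|,|b_j-1|\le R$. For large $L$ the $\lambda_\pm$ are therefore simple and holomorphic in $(a,b)$. If $\sigma_1$ consists of the eigenvalue $\lambda_+$ of $A$, then $\rcol\ge R$.

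At the point $b_j=\overline{a_j}=e^{\mathrm i\alpha}\cos\alpha$ we have $|a_j-1|=|b_j-1|=\sin\alpha<r$ and $g=\mathrm i$. At the conjugate point $-g=\mathrm i$. Apply Hurwitz's theorem in the variable $b_1$ near these two points. For large $L$, both $\lambda_+$ and $\lambda_-$ take the value $\mathrm i$ on $A+r\B_\Delta$. Thus $\rval\le r$, and $R/r$ can be arbitrarily close to $1/\sin\alpha$.
\end{proof}

\begin{example}\label{cyc}
Let $A$ be the matrix of a cyclic permutation of $N\ge2$ elements, $\Delta=A$ and $\sigma_1=\{1\}$. If the nonzero entries are changed to $1+z_j$, the eigenvalues are the $N$-th roots of $\prod_j(1+z_j)$. Hence $\rcol=1$. Taking all $z_j$ equal, we see that $\rval\le\sin(\pi/N)$. The eigenvalues rotate together, and so they reach each other's places long before they collide.
\end{example}

The next theorem assumes nothing about rows. Its hypothesis says that perturbations of rank one attain the structured condition number of an eigenvalue up to a factor $\kappa$.

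\begin{theorem}\label{Tgen}
Let $\B$ be the unit ball of any norm on a complex linear space of $N\times N$ matrices, and let $\B_1$ be the set of its elements of rank at most one. Assume that $\kappa\ge1$ satisfies
\[
\max_{E\in\B}|y^*Ex|\le\kappa\max_{T\in\B_1}|y^*Tx|\qquad\text{for all }x,y\in\C^N.
\]
Then $\rval\le\rcol\le4\kappa\log(8N+4)\,\rval$.
\end{theorem}
\begin{proof}
Suppose that $R=4\kappa r\log(8N+4)<\rcol$. Let $E,E'\in r\B$ and let $\zeta$ be a common eigenvalue of $A+E$ and $A+E'$. We show that its two types agree.

Let $(A+E)x=\zeta x$, $x\ne0$. By the separation theorem, $Ex$ lies in the convex hull of $\kappa r\B_1x$. By Carath\'eodory's theorem $Ex=\tilde Ex$, where $\tilde E=\kappa r\sum_ip_iT_i$ and the sum is a convex combination of at most $2N+1$ elements of $\B_1$, with positive weights. The number $\zeta$ remains an eigenvalue on the segment from $E$ to $\tilde E$, so its type does not change. In the same way we replace $E'$ by $\tilde E'=\kappa r\sum_ip_i'T_i'$. Put
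\[
F(z,z')=\kappa r\sum_i(1-z_i)p_iT_i+\kappa r\sum_iz_i'p_i'T_i'.
\]
Each variable multiplies a matrix of rank at most one. So $\det(A+F-\zeta I)$ is multi-affine in at most $4N+2$ variables, and it vanishes at $\mathbf 0$ and $\mathbf 1$. Corollary \ref{choice} ii), with weights $p_i/2$ and $p_i'/2$, gives a path from $\tilde E$ to $\tilde E'$ in $R\B$ along which $\zeta$ is an eigenvalue. Lemma \ref{type} completes the proof.
\end{proof}

We return to interval matrices. Let $\CC$ be the set of admissible $E$ with $\sum_i\|E\|_i\le1$, so that $\CC\subset\B_\Delta\subset n\CC$. Lemma \ref{paths} ii) and Lemma \ref{type} give the following statement, in which the dimension does not appear.

\begin{corollary}\label{sparse}
If $2s\B_\Delta$ is collision-free, then $\Lambda_1(s\CC)$ and $\Lambda_2(s\CC)$ are disjoint compact sets.
\end{corollary}

\begin{theorem}\label{Tcone}
There is an absolute constant $C$ with the following property. Let $\sigma_1=\{\lambda_0\}$, where $\lambda_0$ is simple, and let $R\B_\Delta$ be collision-free, $R>0$. Then there is an $\eta$ for which Algorithm \ref{code} succeeds for all $r\le R/(CNn\log^3(2n))$. Consequently, for $\B=\B_\Delta$,
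\[
\rcone\le\rcol\le CNn\log^3(2n)\,\rcone.
\]
\end{theorem}
\begin{proof}
We may take $\lambda_0=0$. For $E\in R\B_\Delta$ the matrix $A+E$ has exactly one eigenvalue $\lambda(E)$ of type $1$, and it is simple. By Lemma \ref{type} and the implicit function theorem, it is continuous in $E$ and holomorphic along complex lines. Put $s_0=R/2$ and $s_1=s_0/(4\log(2n))$.

\smallskip
{\em Step 1: a circle free of eigenvalues.} Let $\lambda_*$ be a point of $\Lambda_2(s_0\CC)$ of least modulus, and let $\delta=|\lambda_*|$. By Corollary \ref{sparse}, $\delta>0$ and $\lambda(E)\ne\lambda_*$ on the convex set $s_0\CC$. So on this set we have a continuous logarithm
\[
g(E)=\log\big(1-\lambda(E)/\lambda_*\big),\qquad g(0)=0.
\]
Suppose that $E\in s_1\CC$ and $\lambda(E)=0$. Lemma \ref{paths} iii) joins $0$ to $E$ by a path in $s_0\CC$ along which $0$ is an eigenvalue. Its type is $1$ throughout. Hence $\lambda$ vanishes on the path, and $g(E)=0$.

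It follows that for $E\in s_1\CC$ the holomorphic function $u\mapsto g(uE)$, $|u|<1$, vanishes at $0$ and omits the values $\pm2\pi\mathrm i$. By Montel's theorem all functions with these two properties form a family that is equicontinuous at $0$. So there is an absolute $c_0\in(0,1)$ such that $|\lambda(E)|\le\delta/2$ on $s\CC$, where $s=c_0s_1$. Therefore no matrix in $A+s\CC$ has an eigenvalue on the circle $|\zeta|=t:=3\delta/4$.

\smallskip
{\em Step 2: cycles of the resolvent.} Let $G(\zeta)=(\zeta I-A)^{-1}$ and fix $|\zeta|=t$. Take a cycle $i_1,\dots,i_\ell$, with $i_{\ell+1}=i_1$. Choose $F$ with $|F|\le\Delta$, supported on the rows of the cycle, such that
\[
(FG(\zeta))_{i_ki_{k+1}}=(\Delta|G(\zeta)|)_{i_ki_{k+1}}\qquad\text{for all }k.
\]
For diagonal $Z$ with $|Z|\le I$ we have $(s/\ell)ZF\in s\CC$. By Step 1, $\det(I-(s/\ell)ZFG(\zeta))\ne0$. Lemma \ref{rump}, applied to the principal submatrix on the cycle, gives
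\begin{equation}\label{cycG}
\prod_{k=1}^\ell(\Delta|G(\zeta)|)_{i_ki_{k+1}}\le(2\ell/s)^\ell.
\end{equation}

\smallskip
{\em Step 3: a smaller circle.} Let $W_{jk}=\gm(\zeta G_{jk}(\zeta))$, the mean being taken over $|\zeta|=t$. Each function $\zeta G_{jk}(\zeta)$ is a quotient of polynomials of degree at most $N-1$. The zeros $b$ of the denominator lie in $\sigma_2$, so $|b|\ge\delta>t$. For $|\zeta|\le t/N$ and any $a\in\C$,
\[
|\zeta-a|\le(1+1/N)\max(t,|a|),\qquad|\zeta-b|\ge(1-1/N)|b|.
\]
Hence $|\zeta G(\zeta)|\le e^2W$ on this disc. Take $\eta=t/(2N)$. Since $\zeta G(\zeta)=P-\sum_{k\ge1}\zeta^kS^k$, Cauchy's estimates give $K\le2e^2W/\eta$. By superadditivity of the geometric mean,
\[
(\Delta K)_{jk}\le4e^2N\,\gm\big((\Delta|G|)_{jk}\big).
\]
Take geometric means in \eqref{cycG}. As $8e^2<60$, every cycle of length $\ell$ has product at most $(60N\ell/s)^\ell$ in $\Delta K$. Lemma \ref{girth} now yields
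\[
\rho(\Delta K)\le\frac{60Nnh_n^2}{s}=\frac{480Nnh_n^2\log(2n)}{c_0R}.
\]
This proves the first assertion. The inequalities follow from Proposition \ref{correct}.
\end{proof}

The bound in Theorem \ref{Tcone} is at most of order $N^2\log^3N$. No other choice of cones can lower the exponent.

\begin{proposition}\label{lower}
For every $m\ge5$ there are a matrix $A$ of size $N=3m+2$, a simple eigenvalue $\lambda_0$ of $A$ and a matrix $\Delta$ such that $\rcol\ge1/2$ and $\rcone\le2m^{-2}\log m$.
\end{proposition}
\begin{proof}
The members of the interval matrix are direct sums $B(z)\oplus D(\alpha,\beta)$ with $|z_j|,|\alpha|,|\beta|\le r$. Both blocks depend on a large number $L$.

The block $B(z)$ has size $m+1$ and nonzero entries
\[
B_{jj}=-L,\quad B_{j,j+1}=L(1+z_j)\quad(j\le m),\qquad B_{m+1,m+1}=-1,\quad B_{m+1,1}=1.
\]
Its eigenvalues solve $(1+\zeta)(1+\zeta/L)^m=\prod_j(1+z_j)$. As $L\to\infty$, one of them, $\lambda(z)$, tends to $\prod_j(1+z_j)-1$ and the others tend to infinity, uniformly for $|z_j|\le1/2$. We take $\lambda_0=\lambda(0)=0$.

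The block $D(\alpha,\beta)$ maps $(x_0,\dots,x_m,y_1,\dots,y_m)$ to the vector with coordinates
\[
x_k'=x_{k+1}-x_k\quad(k<m),\qquad x_m'=L(x_0-\beta y_m),\qquad y_k'=y_{k-1}-y_k,
\]
where $y_0:=\alpha x_m$. Each parameter thus occupies a single entry. An eigenvalue $\zeta\ne-1$ of $D$ satisfies $\zeta(1+\zeta)^m=L(1-\alpha\beta)$. For parameters of modulus at most $1/2$ and large $L$, such eigenvalues are large, while $\lambda(z)$ stays bounded and away from $-1$. So $\lambda(z)$ remains simple in the direct sum, and $\rcol\ge1/2$.

Now put $r=2m^{-2}\log m<1/2$ and $z=(r,\dots,r)$. We have $mr<(1+r)^m-1<1$, so for large $L$ the number $\lambda=\lambda(z)$ satisfies $mr<|\lambda|<1$. Consider the equation
\[
\zeta(1+\zeta)^m=L\Big(1-r^2\Big(\frac{1+\zeta}{1-\zeta}\Big)^m\Big).
\]
Its right side is positive at $0$ and vanishes at $\tanh(m^{-1}\log(1/r))$. So it has a root with $0<\zeta<m^{-1}\log(1/r)\le mr$. For $t=0,1,2$ let $v(t)$ have coordinates
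\[
x_k=\zeta^t(1+\zeta)^k,\qquad y_k=r(-\zeta)^t(1+\zeta)^m(1-\zeta)^{-k}.
\]
Substitution gives $D(r,r)v(0)=v(1)$ and $D(-r,-r)v(1)=v(2)=\zeta^2v(0)$.

Suppose that both matrices $M_\pm=B(z)\oplus D(\pm r,\pm r)$ are dominating in one cone-space. Their eigenvalue of least modulus is $\lambda$, so $\ex{M_\pm}>|\lambda|$ by (D1). By (D1) and (D2), the product $M_-M_+$ has at most one eigenvalue of modulus at most $|\lambda|^2$. But it has two, $\lambda^2$ and $\zeta^2$. This contradiction shows that $\rcone\le r$.
\end{proof}

\section{Applications}

In this section we apply the results to other structures and to clusters of eigenvalues. We begin with sparsity patterns in the Frobenius norm, which were studied numerically in \cite{BGMN}.

\begin{corollary}
Let $\B$ be the Frobenius unit ball of the complex matrices with a given sparsity pattern, which has $n\ge1$ nonempty rows. Then $\rval\le\rcol\le2\sqrt{2n}\,\rval$, and the order $\sqrt n$ is optimal.
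\end{corollary}
\begin{proof}
Use Euclidean row norms in Lemma \ref{paths}. For $E,E'\in r\B$ we have $\sum_i\mu_i^2\le2r^2$, so $\mu\le\sqrt{2n}\,r$. The bound follows from part iv) of that lemma and from Lemma \ref{type}. For the matrix of Example \ref{cyc} and its own pattern we have $n=N$, $\rcol=1$ and $\rval\le\sqrt n\sin(\pi/n)\le\pi/\sqrt n$.
\end{proof}

\begin{example}
Let $\B$ be the unit ball of the complex Toeplitz matrices in the spectral or the Frobenius norm. It contains the matrices $T_t=N^{-1}[e^{\mathrm i(j-k)t}]$ of rank one. Every $E=[c_{j-k}]\in\B$ can be written as
\[
E=\frac N{2\pi}\int_0^{2\pi}c(t)T_t\,dt,\qquad c(t)=\sum_kc_ke^{-\mathrm ikt}.
\]
The first row and column of $E$ show that $\sum_k|c_k|^2\le2$, so the mean of $|c(t)|$ is at most $\sqrt2$. Theorem \ref{Tgen} applies with $\kappa=\sqrt2N$. Thus $\rcol\le4\sqrt2N\log(8N+4)\,\rval$ for every $A$.
\end{example}

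Algorithm \ref{code} needs a simple eigenvalue. For a general cluster one can look for a separating contour instead, and test its points by the usual semidefinite relaxation (compare \cite{PD}). Let $\Omega(r)$ be the set of $\zeta$ for which some positive semidefinite $H$ of trace one satisfies
\begin{equation}\label{sdp}
(MHM^*)_{ii}\le r^2\Big(\sum_j\Delta_{ij}\sqrt{H_{jj}}\Big)^2\quad\text{for all }i,\qquad M=A-\zeta I.
\end{equation}
For fixed $\zeta$ this is a convex feasibility problem. Taking $H=xx^*$ for a unit eigenvector $x$, we see that $\Omega(r)$ contains the spectrum of every matrix in \eqref{im}.

\begin{corollary}\label{test}
Let $\B=\B_\Delta$ and $\pi nr<\rcol$. Then $\Omega(r)$ is covered by two disjoint compact sets, which contain $\Lambda_1(r\B_\Delta)$ and $\Lambda_2(r\B_\Delta)$ respectively.
\end{corollary}
\begin{proof}
Put $s=\pi nr/2$. As $r\B_\Delta\subset s\CC$, by Corollary \ref{sparse} it suffices to show that each $\zeta\in\Omega(r)$ is an eigenvalue of a matrix in $A+s\CC$. We use Gaussian rounding, as is standard for such relaxations \cite{Nest}.

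First, if $\xi,\theta$ are jointly circular complex Gaussian variables of variance one, then $\mathbb E|\theta/\xi|\le\pi/2$. Indeed, write $\theta=a\xi+b\xi'$, where $\xi'$ is an independent copy of $\xi$ and $|a|^2+|b|^2=1$. The variable $\tau=|\xi'/\xi|$ has $\mathbb E\tau=\mathbb E\tau^{-1}=\pi/2$. Averaging first over the phase of $\xi'$, we get
\[
\mathbb E|\theta/\xi|\le\mathbb E\sqrt{|a|^2+|b|^2\tau^2}\le\mathbb E\,\frac{\tau^2+|a|^2+|b|^2\tau^2}{2\tau}=\frac\pi2.
\]

Let $x$ be a circular complex Gaussian vector with covariance $H$ as in \eqref{sdp}. Put $r_i=|(Mx)_i|/(\Delta|x|)_i$, with $0/0=0$, and $d_i=\sum_j\Delta_{ij}\sqrt{H_{jj}}$. If $d_i=0$, then $r_i=0$ almost surely. For each of the at most $n$ other rows, $(\Delta|x|)_i/d_i$ is a convex combination of the variables $|x_j|/\sqrt{H_{jj}}$. Convexity of $1/t$, the bound above and \eqref{sdp} give $\mathbb Er_i\le\pi r/2$.

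Hence some $x\ne0$ has $\sum_ir_i\le s$. As in \cite{OP}, we can choose the phases in a matrix $E$ with $|E_{ij}|=r_i\Delta_{ij}$ so that $Ex=-Mx$. Then $E\in s\CC$ and $(A+E)x=\zeta x$.
\end{proof}

So the test \eqref{sdp} separates any two groups of eigenvalues, with or without Jordan blocks, for all $r<\rcol/(\pi n)$. By Theorem \ref{Tval}, no enclosure of eigenvalues can guarantee more than $\rcol\sin(\pi/2n)$, which is larger by a factor of at most $\pi^2/2$.

\begin{example}
Let $p_a$ be monic polynomials of fixed degree whose coefficients are multi-affine in complex parameters $a_1,\dots,a_n$, where $|a_i|\le r$. Define types and radii as in Section 2, with the zeros of $p_{ta}$ in place of the eigenvalues of $A+tE$. The proof of the inequalities in Theorem \ref{Tval} uses only the continuity of the zeros and the fact that $p_a(\zeta)$ is multi-affine in $a$. Hence $\rval\le\rcol\le\rval/\sin(\pi/2n)$ holds for groups of zeros as well.
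\end{example}

\begin{example}\label{real}
Some hypothesis on $\B$ is necessary. Let
\[
A=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad\sigma_1=\{1\}.
\]
Let $\B$ consist either of the real diagonal matrices with entries in $[-1,1]$, or of the matrices $zI$ with $|z|\le1$. In both cases no matrix in any $A+r\B$ has a double eigenvalue, so $\rcol=\infty$. Yet $0$ is an eigenvalue of type $1$ of $A-I$ and of type $2$ of $A+I$, so $\rval\le1$. By Proposition \ref{vec}, the two sets of eigenvectors remain disjoint for every $r$.
\end{example}

\end{document}
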